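# Exact Limits of Active Set Selection in Sparse Variable Sharpening

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sparse variable sharpening (SVS) estimates a $d$-variate density by a joint kernel estimate on an active set of at most $b$ variables, multiplied by univariate estimates of the others. For a given active set, its risk is asymptotically the approximation error plus a low-dimensional remainder. We find the smallest factor by which this bound must be inflated when the set is learned from $N$ observations and the factorization may be inexact. We assume that $b\ge2$ is fixed, that $d\to\infty$ with $d\le(\log N)^2$, and that the relative remainder $r\to0$ is of larger order than $N^{-4/(b+4)}$. Marginals of order at most $b$ are smooth, and the univariate ones are positive and satisfy a tail condition. The minimax factor rises from one to infinity across a window $\log(Nr)=\mu+z\sigma$, where $\mu\asymp d$ and $\sigma\asymp\sqrt d$ depend only on the univariate marginals. In this window it converges to $(1+\sqrt{1-\Phi(z)})^k/\Phi(z)$. Here $k=0$ for arbitrary estimators, $k=1$ for set selection in expectation, and $k=2$ for set selection with high probability. For normal marginals the threshold is $Nr\approx(4/e)^{d/4}$, so no tuning method frees worst-case $L^2$ selection from the curse of dimensionality. A weighted least squares criterion attains all three constants.

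## 1 Introduction

Let $\mathbf X_1,\dots,\mathbf X_N$ be independent observations from a density $f$ on $\mathbb R^d$. Write $\|\cdot\|$ for the $L^2$ norm, $R(g)=\|g\|^2$, and $f_S$ for the marginal density of the variables in $S$. Let $\mathcal S$ be the family of nonempty index sets of size at most $b$. For $S\in\mathcal S$, Nishida (2026) introduced the approximation and the SVS estimator

$$q_S(\mathbf x)=f_S(\mathbf x_S)\prod_{j\notin S}f_j(x_j),\qquad \hat q_S(\mathbf x)=\hat f_S(\mathbf x_S)\prod_{j\notin S}\hat f_j(x_j).\tag{1}$$

The $\hat f_j$ are univariate kernel estimates. The factor $\hat f_S$ uses a Gaussian product kernel with variance $h_S^2/\tau_j$ in direction $j$, where the positive integers $\tau_j$ sum to $b$. The target is a set $S_0$ minimizing $\mathcal E(f,q_S)=\|q_S-f\|^2$. We call the minimum $\mathcal E_0(f)$.

For fixed $d$ and non-random $S$, Theorem 3 of that paper bounds the asymptotic mean integrated squared error by

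$$(1+\varepsilon)\,\mathcal E(f,q_S)+O\bigl(N^{-4/(|S|+4)}+(d-|S|)N^{-4/5}\bigr).\tag{2}$$

In applications $S$ is chosen by least squares cross-validation and a genetic algorithm, and the theory of that choice is left open. The method is meant for large $d$. One would therefore like (2) to hold with $\mathcal E_0(f)$ on the right and a data-driven $S$, at sample sizes that are not exponential in $d$.

Several lines of work bear on this question. Lepski (2013) and Rebelles (2015) adapt to an unknown independence structure that holds exactly, in fixed dimension. McDonald (2017) and Biroli and Mézard (2024) treat unstructured kernel estimates in growing dimension. For selection under $L^2$ loss, Birgé (2014) showed that $\|f\|_\infty$ cannot in general be removed from risk bounds. Bellec (2017) obtained leading constant one for aggregating $M$ functions. His remainder is of order $N^{-1}\log M$ times the largest sup-norm of $f$ and the functions, and he showed it optimal for specially constructed dictionaries. These results do not determine what is possible for the family (1). For total variation loss, Bousquet et al. (2019) and Aamand et al. (2025) found optimal factors that depend on whether a rule may leave the candidate family or randomize. The same distinctions arise below.

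In this study we determine how far (2) can be extended. Let $p=\prod_j f_j$ and $R_p=R(p)$. Squared errors scale exponentially with $d$, so we measure the remainder in units of $R_p$. We ask for the smallest $\mathcal C$ for which some estimator satisfies

$$E\|\hat f-f\|^2\le \mathcal C\,\{\mathcal E_0(f)+rR_p\}\tag{3}$$

over all densities with prescribed univariate marginals and smooth marginals of order at most $b$. We also ask this for rules that must name an active set.

The answer is governed by the function

$$v(t)=\frac1{R_p}\int p(\mathbf x)^2\,\frac{t}{t+p(\mathbf x)/R_p}\,d\mathbf x,\tag{4}$$

which we call the *visible fraction*. Near $p$, the loss weights relative errors by $p^2$, whereas the observations are distributed according to $p$. Roughly, $v(Nr)$ is the share of $R_p$ carried by the region that the sample explores to accuracy $r$. Under the assumptions of Section 2, and when $v(Nr)$ converges to $v\in(0,1)$, the three optimal constants converge to

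$$\Psi_k(v)=\frac{(1+\sqrt{1-v})^k}{v},\qquad k=0,1,2.\tag{5}$$

For densities comparable to the standard normal, the sup-norm remainder is below $rR_p$ only when $Nr\gtrsim2^{d/2}\approx1.41^d$. We show that the true threshold is $(4/e)^{d/4}\approx1.10^d$, and we give the exact constants across it.

The threshold is the exponential of a Kullback–Leibler divergence, as in the importance sampling theorem of Chatterjee and Diaconis (2018). Their theorem concerns particular Monte Carlo averages, while our lower bound covers all procedures. Hiding a perturbation where the density is high but the probability is small is a device used by Birgé (2014). The form $1/v$ parallels the squared secant constant of generalized sampling (Adcock et al., 2013).

Section 2 states the results, and Section 3 describes the procedure that attains the constants. Section 4 evaluates them for normal marginals, and Section 5 discusses their scope. All proofs are in the Appendix.

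## 2 Theoretical results

Limits are taken as $N\to\infty$. The dimension $d$, the remainder $r$ and the univariate marginals $p_1,\dots,p_d$ may depend on $N$. We use the following assumptions.

**A1.** The budget $b\ge2$ is fixed, $d\to\infty$, $r\to0$, and $rN^{4/(b+4)}\to\infty$.

**A2.** Each $p_j$ is a twice continuously differentiable density. There are a constant $L_0$ and a continuous function $\underline p>0$ on $\mathbb R$, independent of $j$ and $N$, such that
$$p_j\ge\underline p,\qquad \|p_j\|_\infty+\|p_j''\|+\int\sqrt{p_j}\le L_0.$$

**A3.** The class $\mathcal F$ consists of all square-integrable densities $f$ with univariate marginals $p_1,\dots,p_d$ such that
$$\|f_S\|_\infty+\sum_{j\in S}\|\partial_j^2f_S\|\le L\qquad\text{for all }S\in\mathcal S.$$
The constant $L$ is large enough that $p=\prod_jp_j$ satisfies this with $L/2$.

**A4.** The dimension satisfies $d\le(\log N)^2$.

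Put $D(f)=\mathcal E_0(f)+rR_p$ and define

$$\mathcal C_0=\inf_{\hat f}\sup_{f\in\mathcal F}\frac{E_f\|\hat f-f\|^2}{D(f)},\qquad 
\mathcal C_1=\inf_{\hat S}\sup_{f\in\mathcal F}\frac{E_f\,\mathcal E(f,q_{\hat S})}{D(f)},$$

$$\mathcal C_2=\inf\Bigl\{x:\ \text{some }\hat S\text{ has }P_f\bigl(\mathcal E(f,q_{\hat S})\le xD(f)\bigr)\ge\tfrac34\text{ for all }f\in\mathcal F\Bigr\}.$$

The rules $\hat f$ and $\hat S\in\mathcal S$ may be randomized and may use knowledge of $p$. Any fixed level in $(1/2,1)$ could replace $3/4$.

Let $\nu$ be the product probability measure with density $p^2/R_p$. Its density relative to $p$ is
$$W=p/R_p=\prod_jw_j,\qquad w_j=p_j/R(p_j).$$
Hence $v(t)=E_\nu[t/(t+W)]=E_p[tW/(t+W)]$. We set

$$v_+=v(Nr\log N),\qquad v_-=v\bigl(Nr/(\log N)^{6b+2}\bigr),\qquad \mu=E_\nu\log W,\qquad\sigma^2=\operatorname{Var}_\nu\log W.$$

The letters $c$ and $C$ denote positive constants independent of $N$ and $f$.

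**Theorem 1.** *Assume A1–3 and $\limsup v_+<1$. Then, for $k=0,1,2$,*
$$\mathcal C_k\ge(1-o(1))\,\frac{(1+\sqrt{1-v_+})^k}{v_++Cr}.$$
*The bound holds already over two members $f_+,f_-$ of $\mathcal F$. They have the same marginals of order at most $b$, and $1/2\le f_\pm/p\le3/2$.*

**Theorem 2.** *Assume A1–4. The algorithm of Section 3 uses only the sample, $b$, $r$ and the mode $k$. Uniformly over $f\in\mathcal F$:*

1. *In mode 0, $E_f\|\hat f-f\|^2\le(1+o(1))\Psi_0(v_-)D(f)$.*
2. *In mode 1, $E_f\,\mathcal E(f,q_{\hat S})\le(1+o(1))\Psi_1(v_-)D(f)$.*
3. *In mode 2, $\mathcal E(f,q_{\hat S})\le(1+o(1))\Psi_2(v_-)D(f)$ with probability $1-o(1)$.*

*Parts 2 and 3 also hold with $\|\hat q_{\hat S}-f\|^2$ in place of $\mathcal E(f,q_{\hat S})$. In addition, $\mathcal C_k\le C/r$ for each $k$.*

The two bounds meet. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Assume A1–4. Then $\mu\asymp d$ and $\sigma\asymp\sqrt d$. Put $z_N=(\log(Nr)-\mu)/\sigma$. For $k=0,1,2$:*

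1. *If $z_N\to+\infty$, then $\limsup\mathcal C_k\le1$.*
2. *If $z_N\to z\in\mathbb R$, then*
$$\mathcal C_k\longrightarrow\frac{\bigl(1+\sqrt{1-\Phi(z)}\bigr)^k}{\Phi(z)}.$$
3. *If $z_N\to-\infty$, then $\mathcal C_k\to\infty$.*

For identical marginals we also obtain the exact exponent of divergence.

**Theorem 4.** *Assume A1–3, with every $p_j$ equal to one fixed density $p_1$. Put $\Lambda(\theta)=\log\int p_1w_1^\theta$. Suppose that $d/\log N\to\alpha<\infty$, that $r=N^{-\rho+o(1)}$ with $\rho>0$, and that $\alpha\Lambda'(1)>1-\rho$. Then, for $k=0,1,2$,*
$$\frac{\log\mathcal C_k}{\log N}\to\min\{\rho,I\},\qquad I=\max_{0\le\theta\le1}\{-\alpha\Lambda(\theta)-(1-\theta)(1-\rho)\}>0.$$

**Remark 1.** The whole loss comes from not knowing $S_0$. By Lemma 2 below, under A1–4 the estimator $\hat q_{S_0}$ satisfies (3) with $\mathcal C=1+o(1)$. Theorem 1 applies in particular to the estimate and the active set returned by cross-validation with a genetic algorithm.

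**Remark 2.** The function $v$ is concave and $v(0)=0$, so $v(Kt)\le Kv(t)$ for $K\ge1$. Under the assumptions of both Theorems 1 and 2, each $\mathcal C_k$ therefore equals $1/(v(Nr)+r)$ up to a power of $\log N$. If also $v_+=O(r)$, then $\mathcal C_k\asymp1/r$. Ignoring all dependence attains this order.

**Remark 3.** The hard densities can be very regular. Suppose in Theorem 1 that $p$ is standard normal and $d^2r\sqrt{\log N}/v_+\to0$. The latter holds in Theorem 3(2) whenever $r\le N^{-c}$. Then $f_\pm$ are infinitely differentiable and have identity covariance. Uniformly on $\mathbb R^d$, we have $f_\pm/p\to1$ and $-\nabla^2\log f_\pm\to\mathbf I_d$ in operator norm. Thus assuming whitened variables and strong log-concavity does not lower the constants.

**Remark 4.** Theorem 1 does not need A4. Let $p$ be standard normal and let $N$ be polynomial in $d$. Then $\mathcal E_0(f_\pm)\le e^{-cd}R(f_\pm)$. Nevertheless, every estimator has mean integrated squared error at least $cR(f_\pm)$ at one of the two densities.

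## 3 Algorithm

The procedure weights the least squares criterion so that it discounts the region the sample cannot explore. Put $n=\lfloor N/2\rfloor$, $n'=N-n$ and $\ell=\max\{2,\lceil\sqrt{\log\log N}\rceil\}$.

**Step 0: Candidates.** From the first $n$ observations, compute $\hat q_S$ in (1) for every $S\in\mathcal S$. Use Gaussian kernels, any fixed admissible sharpening parameters, $h_S=n^{-1/(|S|+4)}$, and marginal bandwidths $n^{-1/5}$.

**Step 1: Weight.** Define
$$\hat R=\prod_jR(\hat f_j),\qquad T=\frac{Nr\hat R}{\log N},\qquad a(\mathbf x)=\frac{T}{T+\max_S\hat q_S(\mathbf x)},\qquad\|g\|_a^2=\int ag^2.$$
Let $\hat v$ be the minimum of $\|g\|_a^2/\|g\|^2$ over nonzero linear combinations $g$ of at most $\ell+1$ candidates. Since $0<a<1$, we have $0<\hat v<1$.

**Step 2: Fit.** Set $\omega=1/\ell$ in mode 0, $\omega=1/(1+\sqrt{1-\hat v})$ in mode 1, and $\omega=1$ in mode 2. Put
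$$\Gamma(g)=\|g\|_a^2-\frac2{n'}\sum_{i>n}a(\mathbf X_i)g(\mathbf X_i).$$
For a probability vector $\lambda$ on $\mathcal S$, write $\hat q_\lambda=\sum_S\lambda_S\hat q_S$. Choose $\hat\lambda$ to minimize
$$Q(\lambda)=(1-\omega)\Gamma(\hat q_\lambda)+\omega\sum_S\lambda_S\Gamma(\hat q_S).$$
In mode 2 the objective is linear, and we take $\hat\lambda$ to be a point mass.

**Step 3: Output.** In mode 0, return the density $\hat f=\hat q_{\hat\lambda}$. In modes 1 and 2, draw $\hat S$ from $\hat\lambda$ and return $\hat S$ and $\hat q_{\hat S}$.

**Remark 5.** Step 2 is the $Q$-aggregation of Dai et al. (2012). Bellec (2017, Section 3.3) gives its weighted form for densities, with a guarantee in the weighted norm, and Lemma 4 adapts his argument. Our additions are the weight, the choice of $\omega$, and the lossless return to the unweighted norm.

## 4 Numerical illustration

This section evaluates the limit formulas and reports no simulations. For normal marginals of any fixed variance,

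$$\Lambda(\theta)=\tfrac12\{\theta\log2-\log(1+\theta)\},\qquad \mu=\tfrac d4\log\tfrac4e,\qquad\sigma^2=\tfrac d8.$$

The window is therefore $Nr=(4/e)^{d/4}\exp(z\sqrt{d/8})$. Changing finitely many marginals, as in Nishida's Type J1 design, does not affect the limits in Table 1.

| $z$ | $\Phi(z)$ | $\lim\mathcal C_0$ | $\lim\mathcal C_1$ | $\lim\mathcal C_2$ |
|---|---|---|---|---|
| $2$ | 0.977 | 1.02 | 1.18 | 1.36 |
| $1$ | 0.841 | 1.19 | 1.66 | 2.32 |
| $0$ | 0.500 | 2 | $2+\sqrt2$ | $3+2\sqrt2$ |
| $-1$ | 0.159 | 6.30 | 12.08 | 23.17 |
| $-2$ | 0.023 | 43.96 | 87.41 | 173.82 |

*Table 1: Optimal constants across the critical window.*

To retain the rate in (2), take $r=N^{-4/(b+4)+o(1)}$. The threshold becomes
$$\log N\sim\frac{b+4}{4b}\,d\log\frac4e.$$
For $b=2$ this is $N\approx1.34^d$ to leading exponential order. The sup-norm bound would require $N\approx2.83^d$.

## 5 Discussion

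SVS avoids the curse of dimensionality when the active set is given. When the set is unknown and the factorization is only approximate, the curse returns through the $L^2$ definition of $S_0$. Under A1–4, the bound (2) extends uniformly to a data-driven set above an exponential sample size and fails below it. Across the threshold, the constants (5) are exact.

These are worst-case results. They do not say that selection is hard when $f=q_{S_0}$ exactly, and they do not contradict (2), which concerns fixed $d$ and $S$. We have kept $b$ fixed, so budgets proportional to $d$ are not covered. The algorithm examines all active sets and requires $d$-dimensional integrals, and we make no claim about its computational cost.

## Appendix

### Preliminaries

For an index set $J$, write $p_J=\prod_{j\in J}p_j$, $W_J=\prod_{j\in J}w_j$ and $v_J(t)=E_\nu[t/(t+W_J)]$. Let $\|\cdot\|_\nu$ be the $L^2(\nu)$ norm, so that $\|pg\|^2=R_p\|g\|_\nu^2$.

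**Lemma 1.** *Under A2 the following hold.*

(a) *$c\le R(p_j)\le C$, $w_j\le C$, and $p_j$ is $C$-Lipschitz.*

(b) *$c\le E_\nu\log w_j\le C$. Under either $p$ or $\nu$, the variance of $\log W_J$ is of order $|J|$. Its distribution function is uniformly within $C|J|^{-1/2}$ of the normal one with the same mean and variance.*

(c) *$v_J(t)\ge v(t)$. If $W\le\kappa W_J$, then $v_J(t)\le v(\kappa t)$.*

*Proof.* Part (a) follows from A2, together with $\|p_j'\|^2\le\|p_j\|\|p_j''\|$ and $\|p_j'\|_\infty^2\le2\|p_j'\|\|p_j''\|$.

For (b), the bound $p_j|\log p_j|^3\le C\sqrt{p_j}$ controls the third absolute moments under both measures. Let $m_j=\max p_j\ge c$. The function $p_j$ is Lipschitz and vanishes at infinity. Hence the sets $\{p_j\ge m_j/2\}$ and $\{m_j/8\le p_j\le m_j/4\}$ each have Lebesgue measure at least $c$, and so probability at least $c$ under both measures. Thus $\log w_j$ has variance at least $c$, and the Berry–Esseen theorem applies. On one of the two sets $|\log w_j|\ge\frac12\log2$. This gives $E_\nu\log w_j=E_p(w_j\log w_j-w_j+1)\ge c$.

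For (c), use $E_p[W\mid\mathbf x_J]=W_J$ and Jensen's inequality for the concave map $x\mapsto tx/(t+x)$. The last claim follows from $t/(t+W_J)\le\kappa t/(\kappa t+W)$. $\square$

### Proof of Theorem 1

*Two competing interactions.* Fix $\epsilon_0>0$ with $(1+\epsilon_0)^b\le6/5$. Choose a smooth, even, compactly supported density $\varphi$, spread widely enough that $R(\varphi)\le\epsilon_0^2R(p_j)$ for all $j$ and $N$. Put $\psi_j=1-\varphi/p_j$. Then

$$|\psi_j|\le C,\qquad E_p\psi_j=0,\qquad\|\psi_j-1\|_\nu\le\epsilon_0,\qquad\operatorname{Var}_\nu\psi_j\ge c.$$

The last bound holds because $\psi_j=1$ outside the support of $\varphi$, while $\psi_j\le1-c$ on a fixed interval, and both sets have $\nu$-probability at least $c$.

Let $S_+=\{1,\dots,b\}$, $S_-=\{b+1,\dots,2b\}$ and $J=\{2b+1,\dots,d\}$. Define
$$\psi_\pm=\prod_{j\in S_\pm}\psi_j,\qquad\bar\psi=\tfrac12(\psi_++\psi_-),\qquad\tilde\psi=\tfrac12(\psi_+-\psi_-).$$
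By independence, $\|\psi_\pm-1\|_\nu\le1/5$ and $\operatorname{Var}_\nu\psi_\pm\ge c$. Hence
$$\|\bar\psi\|_\nu\ge4/5,\qquad c\le\|\tilde\psi\|_\nu\le1/5.\tag{6}$$

*A function that the sample does not see.* Take a constant $\kappa$ with $W\le\kappa W_J$. Put
$$t=\frac{Nr\log N}{\kappa},\qquad\chi=\frac{W_J}{t+W_J},\qquad\gamma=\|\chi\|_\nu,\qquad s=\sqrt{1-v_+}\ge c.$$
Lemma 1(c) gives $E_\nu\chi=1-v_J(t)\ge s^2$. Since $0\le\chi\le1$, we have $E_\nu\chi\le\gamma\le(E_\nu\chi)^{1/2}$. Therefore
$$\gamma\ge c,\qquad E_\nu\chi/\gamma\ge s,\qquad E_p\chi^2\le E_p\chi=v_J(t)/t\le v_+/t.\tag{7}$$

*A function that the loss does not see.* Let $t_0$ be a median of $W_J$ under $p$. Markov's inequality gives $t_0\le2$. Put
$$\zeta=\frac{(t_0+W_J)^{-1}}{E_p(t_0+W_J)^{-1}}.$$
The denominator is at least $1/(4t_0)$. Thus $E_p\zeta=1$, $0\le\zeta\le4$, and $\|\zeta\|_\nu^2=E_p[W_J\zeta^2]\le4t_0$.

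For any fixed $K>1$, Lemma 1(b) gives $P_p(W_J\ge Kt_0)\to1/2$. Also $t\ge Kt_0$ eventually. Hence, for large $N$,
$$v_+\ge E_p\frac{tW_J}{t+W_J}\ge\frac{Kt_0}5.$$
Since $K$ is arbitrary,
$$\|\zeta\|_\nu^2=o(v_+).\tag{8}$$

*The two densities.* Take $\theta=1/s$ if $k=0$, and $\theta=1$ otherwise. Let $\delta^2=\min\{\delta_0^2,\ r\sqrt{\log N}/v_+\}$ for a small constant $\delta_0$. Define
$$f_\pm=p\Bigl\{1+\delta\bar\psi\,(1+\zeta)\pm\frac{\delta\theta}{\gamma}\,\tilde\psi\,(\chi-E_p\chi)\Bigr\}.\tag{9}$$
For small $\delta_0$ these are densities with $1/2\le f_\pm/p\le3/2$.

Any $S\in\mathcal S$ other than $S_+$ and $S_-$ omits a variable from each of them. Since $E_p\psi_j=0$, its marginal under either density is $p_S$. This includes all singletons. Under either density, the marginal on $S_+$ is
$$p_{S_+}(1+\delta\psi_+)=p_{S_+}+\delta\prod_{j\in S_+}(p_j-\varphi),$$
and likewise on $S_-$. Hence $f_\pm\in\mathcal F$ for small $\delta_0$, and their marginals of order at most $b$ agree.

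By (7),
$$\int\frac{(f_+-f_-)^2}{f_-}\le\frac{C\delta^2v_+}{t}\le\frac C{N\sqrt{\log N}}.$$
One plus the chi-squared divergence is multiplicative over independent observations. So the total variation distance $\mathrm{TV}$ between the laws of the two samples tends to zero.

*Distances.* Put $m=p(1+\delta\bar\psi)$, $u=\delta p\tilde\psi$ and $e=u\chi/\gamma$. Under both densities, $q_{S_\pm}=m\pm u$, and every other $q_S$ equals $p$. By (6), (7) and independence under $\nu$,
$$\|u\|^2\asymp\delta^2R_p,\qquad\|e\|=\|u\|,\qquad\langle e,u\rangle\ge s\|u\|^2,\qquad\|p-m\|\ge4\|u\|.$$
By (7) and (8),
$$\|f_\pm-(m\pm\theta e)\|=o(\sqrt{v_+})\,\|u\|.$$
Now $\|\theta e-u\|^2\le(\theta^2-2\theta s+1)\|u\|^2$. The coefficient equals $v_+/s^2$ when $\theta=1/s$, and $2v_+/(1+s)$ when $\theta=1$. The choice of $\delta$ gives $rR_p\le\{Cr+o(v_+)\}\|u\|^2$. Consequently
$$D(f_\pm)\le(1+o(1))(v_++Cr)\|u\|^2\times\begin{cases}1/s^2,&k=0,\\ 2/(1+s),&k=1,2.\end{cases}\tag{10}$$

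*Testing.* We use Le Cam's two-point bound. If two nonnegative losses sum to at least $x$ for every decision, then the two corresponding risks sum to at least $x(1-\mathrm{TV})$.

For $k=0$, every $g$ satisfies
$$\|g-f_+\|^2+\|g-f_-\|^2\ge\tfrac12\|f_+-f_-\|^2=(2+o(1))\|u\|^2/s^2.$$
One of the two risks is therefore at least $(1-o(1))\|u\|^2/s^2$.

For $k=1$, every $q_S$ satisfies $\|q_S-m\|\ge\|u\|$. The parallelogram identity gives
$$\|q_S-f_+\|^2+\|q_S-f_-\|^2\ge(4-o(1))\|u\|^2.$$
One of the two risks is therefore at least $(2-o(1))\|u\|^2$.

For $k=2$, note that $\|e+u\|^2\ge2(1+s)\|u\|^2$ and $\|p-m\mp e\|\ge3\|u\|$. So under $f_\pm$, every $S\ne S_\pm$ has error at least $(2-o(1))(1+s)\|u\|^2$. Moreover,
$$P_{f_+}(\hat S=S_+)+P_{f_-}(\hat S=S_-)\le1+\mathrm{TV}.$$
One of these probabilities is at most $1/2+o(1)$.

Dividing the three lower bounds by (10) proves the theorem. $\square$

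*Proof of Remark 3.* For standard normal $p$, each $\psi_j$ is smooth with bounded derivatives. Up to affine maps with bounded coefficients, $\chi$ and $\zeta$ are logistic functions of $c_N-|\mathbf x_J|^2/2$ with $c_N\le Cd$. Here we use that the median of $|\mathbf X_J|^2$ is $O(d)$. The first two derivatives of the logistic function are bounded by $e^{-|y|}$ at $y$. Hence $\chi$ and $\zeta$ have gradients $O(\sqrt d)$ and Hessians $O(d)$, uniformly. It follows that $\nabla^2\log(f_\pm/p)=O(\delta d)=o(1)$. Finally, $p_j-\varphi$ is even, so the formulas for the marginals give identity covariance. $\square$

*Proof of Remark 4.* Take $r=1/\log N$. Since $tW/(t+W)\le\sqrt{tW}$, we have $v_+\le(Nr\log N)^{1/2}(8/9)^{d/4}\le e^{-cd}$. Thus $\delta=\delta_0$ and $\|u\|^2\asymp R_p\asymp R(f_\pm)$. The case $k=0$ above gives $\mathcal E_0(f_\pm)\le Cv_+\|u\|^2$, while one of the risks is at least $c\|u\|^2$. $\square$

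### Proof of Theorem 2

All bounds are uniform over $\mathcal F$. Write $M=|\mathcal S|\le d^b$ and $\Delta=\max_S\|\hat q_S-q_S\|$. For a sufficiently large $C$, let $G$ be the event
$$\max_j\|\hat f_j-p_j\|_\infty\le Cn^{-1/5},\qquad\max_S\|\hat f_S\|_\infty\le C.$$

**Lemma 2.** *For large $N$, $P(G^c)\le\exp(-N^c)$ and $E\Delta^2\le CN^{-4/(b+4)}R_p$.*

*Proof.* The bias of $\hat f_j$ is uniformly $O(n^{-1/5})$ by Lemma 1(a). Integration by parts bounds its random part by $Cn^{1/5}\|F_n-F\|_\infty$, where $F_n$ and $F$ are the empirical and true distribution functions of variable $j$. The inequality $P(\|F_n-F\|_\infty>x)\le2e^{-2nx^2}$ (Massart, 1990), with $x=n^{-2/5}$, handles the first condition in $G$.

For the second, write $h=h_S$ and partition $\mathbb R^{|S|}$ into cubes of side $h$. Then $\|\hat f_S\|_\infty$ is at most $C/(nh^{|S|})$ times the largest number of observations in a cube. The cube probabilities $\beta_i$ sum to one and are at most $\beta=Lh^{|S|}$. With $l=\lceil e^2n\beta\rceil$, the probability that some cube contains at least $l$ observations is at most
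$$\sum_i(en\beta_i/l)^l\le\beta^{-1}e^{-l}.$$
Since $n\beta\ge cN^{4/(b+4)}$, a union bound proves the first assertion.

Next, let $K_S$ be the scaled kernel, so that $\|K_S\|^2\le Ch^{-|S|}$. Plancherel's identity and A3 give $\|E\hat f_S-f_S\|\le Ch^2$. Put $Y_i=K_S(\cdot-\mathbf X_{i,S})-E\hat f_S$. Then
$$\|\hat f_S-E\hat f_S\|^2\le\frac C{nh^{|S|}}+|U_S|,\qquad U_S=n^{-2}\sum_{i\ne i'}\langle Y_i,Y_{i'}\rangle.$$
The variable $\langle Y_1,Y_2\rangle$ is the degenerate Hoeffding projection of $(K_S*K_S)(\mathbf X_{1,S}-\mathbf X_{2,S})$. Its second moment is therefore at most $L\|K_S\|^2$. This gives $E|U_S|\le Cn^{-1}h^{-|S|/2}$, which is smaller than $1/(nh^{|S|})$ by a power of $N$.

By A4, $M$ is at most a power of $\log N$. Summing the bounds on $E|U_S|$, we obtain
$$E\max_S\|\hat f_S-f_S\|^2\le CN^{-4/(b+4)}.$$
In the same way, $\epsilon_j=\|\hat f_j-p_j\|/\|p_j\|$ satisfies $E\epsilon_j^2\le CN^{-4/5}$.

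On $G$ we have $\epsilon_j\le Cn^{-1/10}$, so $\sum_j\epsilon_j\le1$ and $\prod_j(1+\epsilon_j)-1\le2\sum_j\epsilon_j$. Expanding the product in (1) gives
$$\Delta\le C\sqrt{R_p}\Bigl(\max_S\|\hat f_S-f_S\|+\sum_j\epsilon_j\Bigr)\quad\text{on }G.$$
Since $b\ge2$, we have $d^2N^{-4/5}=o(N^{-4/(b+4)})$. Off $G$, the crude bound $\Delta^2\le(CN)^dR_p$ suffices, by A4 and the first assertion. $\square$

**Lemma 3.** *On $G$, $\hat R=(1+o(1))R_p$ and $\hat v\ge(1-o(1))v_-$.*

*Proof.* On $G$, $|R(\hat f_j)-R(p_j)|\le Cn^{-1/5}$. So $\hat p_J=\prod_{j\in J}\hat f_j$ satisfies $R(\hat p_J)=(1+o(1))R(p_J)$ uniformly in $J$. This includes the first claim.

Let $g$ be a combination of at most $\ell+1$ candidates. Let $U$ be the union of their active sets and $J$ its complement. Then $g=g_0(\mathbf x_U)\hat p_J(\mathbf x_J)$ and $|U|\le(\ell+1)b$.

Put $\eta=(\log N)^{-6}$ and $B=\{\mathbf x_J:p_j(x_j)\ge\eta\text{ for all }j\in J\}$. By A2 and A4,
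$$P_p(B^c)\le dL_0\sqrt\eta=o(1).$$
On $B$ we have $\hat p_J=(1+o(1))p_J$, and $\hat f_j\ge\eta/2$ for $j\in J$. Also $R(p_J)\le C^{|U|}R_p$, and $C^{|U|}=o(\log N)$ for every constant $C$. Hence, for every $S$, every $\mathbf x_U$ and every $\mathbf x_J\in B$,
$$\hat q_S(\mathbf x)\le C^{|U|+1}(2/\eta)^b\,\hat p_J(\mathbf x_J)\le(\log N)^{6b+1}\hat R\,W_J.$$
Thus $a\ge t/(t+W_J)$ there, with $t=Nr/(\log N)^{6b+2}$. For every $\mathbf x_U$,
$$\int a\,\hat p_J^2\,d\mathbf x_J\ge(1-o(1))R(\hat p_J)\,E_p\Bigl[\mathbf 1_B\,\frac{tW_J}{t+W_J}\Bigr].$$

Harris's (1960) inequality states that bounded nondecreasing functions of independent real random variables are nonnegatively correlated. Both factors in the expectation are such functions of the variables $p_j(X_j)$. The expectation is therefore at least $P_p(B)v_J(t)$, which is at least $(1-o(1))v_-$ by Lemma 1(c). Multiplying by $g_0^2$ and integrating over $\mathbf x_U$ completes the proof. $\square$

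We now condition on the first $n$ observations. Write
$$\bar q=\hat q_{\hat\lambda},\qquad u=\bar q-\hat q_{S_0},\qquad A=\|\hat q_{S_0}-f\|_a,\qquad V_a=\sum_S\hat\lambda_S\|\hat q_S-\bar q\|_a^2,$$
$$H=\|\bar q-f\|_a^2+\omega V_a+(1-\omega)\|u\|_a^2.$$

**Lemma 4.** *In every mode, $H\le(1+o(1))A^2+3Z$. Here $Z\ge0$ has conditional expectation $o(r)\hat R$, and both $o$-terms are deterministic.*

*Proof.* Put $u_S=\hat q_S-\hat q_{S_0}$. The weight satisfies $a|u_S|\le T$ and $a\hat q_{S_0}\le T$. Writing $f=\hat q_{S_0}+(f-\hat q_{S_0})$, we get
$$\int a^2u_S^2f\le T\|u_S\|_a^2+T\|u_S\|_aA\le2T(\|u_S\|_a^2+A^2).$$
Let $\xi_S=n'^{-1}\sum_{i>n}(au_S)(\mathbf X_i)-\int au_Sf$. Put $\epsilon=(\log N)^{-1/2}$ and $\vartheta=\epsilon/(2T)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$E\exp\bigl(n'\vartheta\{\xi_S-\epsilon(\|u_S\|_a^2+A^2)\}\bigr)\le1.$$
Define $Z=\max_S\{\xi_S-\epsilon(\|u_S\|_a^2+A^2)\}_+$. Then $Ee^{n'\vartheta Z}\le M+1$, and Jensen's inequality gives
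$$EZ\le\frac{\log(M+1)}{n'\vartheta}\le\frac{4r\hat R\log(M+1)}{\sqrt{\log N}}=o(r)\hat R.$$

The function $Q(\lambda)-(1-\omega)\|\hat q_\lambda\|_a^2$ is linear. Comparing the minimizer $\hat\lambda$ with the point mass at $S_0$ therefore gives
$$Q(\hat\lambda)+(1-\omega)\|u\|_a^2\le\Gamma(\hat q_{S_0}).$$
Also $Q(\hat\lambda)=\Gamma(\bar q)+\omega V_a$ and $\sum_S\hat\lambda_S\|u_S\|_a^2=V_a+\|u\|_a^2$. Expanding $\Gamma$, we find
$$H\le A^2+2\sum_S\hat\lambda_S\xi_S\le A^2+2\epsilon(V_a+\|u\|_a^2+A^2)+2Z.$$
In every mode $\omega\ge1/\ell$, so $V_a\le\ell H$. The triangle inequality gives $\|u\|_a^2\le2H+2A^2$. Since $\epsilon\ell\to0$, rearranging proves the lemma. $\square$

*Return to the unweighted norm.* Put $s=\sqrt{1-\hat v}$, $\Psi=\Psi_k(\hat v)>1$ and $\|g\|_*^2=\int(1-a)g^2$. For combinations $g$ of at most $\ell+1$ candidates, the definition of $\hat v$ gives $\|g\|_*^2\le(s^2/\hat v)\|g\|_a^2$.

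We extend this to $u$ by Maurey's sampling argument (Pisier, 1981). Draw $S_1,\dots,S_\ell$ independently from $\hat\lambda$ and put $u'=\ell^{-1}\sum_i\hat q_{S_i}-\hat q_{S_0}$. Averaging over this draw, $u'$ has mean $u$ and $\|u'\|_a^2$ has mean $\|u\|_a^2+V_a/\ell$. By convexity,
$$\|u\|_*^2\le\frac{s^2}{\hat v}\Bigl(\|u\|_a^2+\frac{V_a}\ell\Bigr).$$
Now use $(x+y)^2\le\Psi x^2+\frac{\Psi}{\Psi-1}y^2$ to obtain
$$\|\bar q-f\|_*^2\le\Psi\|\hat q_{S_0}-f\|_*^2+\beta_k\Bigl(\|u\|_a^2+\frac{V_a}\ell\Bigr),\qquad\beta_k=\frac{\Psi}{\Psi-1}\cdot\frac{s^2}{\hat v}.\tag{11}$$
The three values of $\Psi$ are $1/(1-s^2)$, $1/(1-s)$ and $(1+s)/(1-s)$. With the corresponding values of $\omega$, they give
$$\beta_0=\Psi,\qquad\beta_1=\Psi(1-\omega),\qquad\beta_2=(\Psi-1)/4.$$
The unweighted variance satisfies
$$V:=\sum_S\hat\lambda_S\|\hat q_S-\bar q\|^2=\frac12\sum_{S,S'}\hat\lambda_S\hat\lambda_{S'}\|\hat q_S-\hat q_{S'}\|^2\le\frac{V_a}{\hat v}.$$

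Let $\mathcal L$ be the squared error of the output, averaged over the draw in Step 3. It equals $\|\bar q-f\|^2$ in modes 0 and 2, and $\|\bar q-f\|^2+V$ in mode 1. Put $\mathcal L'=\mathcal L-\Psi\|\hat q_{S_0}-f\|_*^2$. We apply (11) in each mode.

- In mode 0, $\omega=1/\ell$, so
$$\mathcal L'\le\|\bar q-f\|_a^2+\Psi(\|u\|_a^2+\omega V_a)\le\frac{\Psi H}{1-1/\ell}.$$
- In mode 1, $1/\hat v=\Psi\omega$ and $1-\omega\le\omega$, so
$$\mathcal L'\le\|\bar q-f\|_a^2+\Psi(1-\omega)\Bigl(\|u\|_a^2+\frac{V_a}\ell\Bigr)+\Psi\omega V_a\le\Psi\Bigl(1+\frac1\ell\Bigr)H.$$
- In mode 2, $V_a=0$ and $H=\|\bar q-f\|_a^2$, so
$$\mathcal L'\le H+\frac{\Psi-1}4(\sqrt H+A)^2\le\Psi\max\{H,A^2\}.$$

The function $\Psi_k$ is decreasing, and $\Psi_k((1-o(1))x)=(1+o(1))\Psi_k(x)$ uniformly in $x\in(0,1)$. Lemmas 3 and 4 therefore give, on $G$,
$$\mathcal L\le(1+o(1))\,\Psi_k(v_-)\bigl(\|\hat q_{S_0}-f\|^2+3Z\bigr).\tag{12}$$

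By Lemma 2 and A1, we can choose $\epsilon'\to0$ so slowly that $E\Delta^2/\epsilon'=o(rR_p)$. For every $S$, each of $\|\hat q_S-f\|^2$ and $\mathcal E(f,q_S)$ is at most $1+\epsilon'$ times the other, plus $(1+1/\epsilon')\Delta^2$. Hence, on $G$, every loss in the theorem, averaged over the draw, is at most
$$(1+o(1))\Psi_k(v_-)\{\mathcal E_0(f)+Z'\},\qquad\text{where }Z'\ge0\text{ and }E[Z'\mathbf 1_G]=o(rR_p).$$
Markov's inequality proves part 3.

Since $\|q_S\|^2\le CR_p$, every $q_S$, every $\hat q_S$ and every mixture of the $\hat q_S$ has squared error at most
$$2\mathcal E_0(f)+CR_p+4\Delta^2.\tag{13}$$
By Lemma 2, the event $G^c$ therefore contributes $o(D(f))$ to the expectations. This proves parts 1 and 2. Applying (13) to any fixed $S$ gives $\mathcal C_k\le C/r$. $\square$

### Proof of Theorem 3

Lemma 1(b) gives the orders of $\mu$ and $\sigma$. If $\xi$ is an independent standard logistic variable, then $v(t)=P_\nu(\log W+\xi\le\log t)$. Lemma 1(b), the Lipschitz continuity of $\Phi$ and $E|\xi|<\infty$ yield
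$$\sup_{t>0}\Bigl|v(t)-\Phi\Bigl(\frac{\log t-\mu}\sigma\Bigr)\Bigr|\le\frac C{\sqrt d}.$$
By A1, $\log(Nr)\ge\frac13\log N$ for large $N$. Fix $c_1$ so small that $d\le c_1\log N$ implies $\mu\le\frac16\log N$.

Along indices with $d\le c_1\log N$, all of $v_+$, $v_-$ and $\Phi(z_N)$ tend to one. Along the remaining indices, $\log\log N/\sigma\to0$. In both cases
$$v_\pm=\Phi(z_N)+o(1).$$
Part 1 now follows from Theorem 2. Part 2 follows from Theorems 1 and 2, since $r\to0$. Part 3 follows from Theorem 1. $\square$

### Proof of Theorem 4

Assumption A4 holds for large $N$. By A2, $\Lambda$ is finite on $[-1/2,\infty)$. It is strictly convex and $\Lambda(0)=\Lambda(1)=0$, so $\Lambda'(0)<0$. Also $\rho<1$ by A1. Hence some $\theta\in(0,1)$ satisfies $\alpha\Lambda'(\theta)=1-\rho$, and this $\theta$ attains the maximum defining $I$. The maximized function is strictly concave and vanishes at 1, so $I>0$.

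Let $t=N^{1-\rho+o(1)}$. We have
$$\tfrac12E_p\min(W,t)\le v(t)\le E_p\min(W,t)\le t^{1-\theta}e^{d\Lambda(\theta)}=N^{-I+o(1)}.$$
Let $E_\theta$ denote expectation under the product density $pW^\theta e^{-d\Lambda(\theta)}$. Under this density, the law of large numbers gives $\log W=\log t+o_P(\log N)$. Therefore
$$E_p\min(W,t)=e^{d\Lambda(\theta)}E_\theta[W^{-\theta}\min(W,t)]\ge N^{-I-o(1)}.$$
Thus $v_\pm=N^{-I+o(1)}$. Theorem 1 gives $\mathcal C_k\ge N^{\min\{\rho,I\}-o(1)}$, and the two upper bounds in Theorem 2 match it. $\square$
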